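# Zonal Function Networks with Free Centers: Sharp Sobolev Exponents for Newtonian and Multiquadric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation on the sphere $S^q$, $q\ge2$, by networks $\sum_{k=1}^n c_k(1-2\rho\,x\cdot y_k+\rho^2)^{-a}$. The parameters $0<\rho<1$ and $a\le (q+1)/2$, $a\ne0,-1,-2,\dots$, are fixed. The coefficients and the centers $y_k\in S^q$ are unrestricted and may depend on the target. Let $1\le p\le2$, $\delta=1/p-1/2$ and $r>q\delta$. We prove that the worst $L^2$ error on the unit ball of the Sobolev space $W^r_p$ is $n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big\{\frac rq-\frac{q-1}{2q}\,\delta,\ \ \frac{2(r-q\delta)}{q+1}\Big\}.$$
For $p<2$, this lies strictly between the exponent attainable with prescribed centers and that of adaptive wavelet approximation. For $q\ge3$ we also find the exponent in $L^s$ for $p\le s<2$ and, if $r\ge4q$, for $2<s\le\infty$.

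## 1 Introduction

A gravitational field observed on the surface of the earth is often modelled by point masses buried at a common depth. Such a model is a zonal function (ZF) network,
$$G(x)=\sum_{k=1}^n c_k\,\phi(x\cdot y_k),\qquad x,y_k\in S^q,$$
with the Newtonian activation $\phi(u)=(1-2\rho u+\rho^2)^{-(q-1)/2}$. The centers $y_k$ can be prescribed, or they can be fitted to the target. We ask how much is gained by fitting them.

Mhaskar, Narcowich and Ward [13] showed that, with prescribed scattered centers, these networks approximate as well as spherical harmonics do. They pointed out that whether a nonlinear process does better must depend on the class of targets. Recently Li, Mao and Xu [11] refined the theory for prescribed centers and analytic activations, obtaining estimates in Sobolev norms and bounds on the coefficients.

The natural test of a nonlinear process is a class whose smoothness is measured in a weaker norm than the error. Let $1\le p<s\le2$ and $\delta=1/p-1/s$. On the unit ball of $W^r_p$, no space of dimension $n$ gives an $L^s$ error of smaller order than $n^{-r/q+\delta}$ [2]. Adaptive wavelets give $n^{-r/q}$. The wavelet rate is also known, in appropriate ranges of the parameters, for kernels of finite smoothness (DeVore and Ron [6]) and for Gaussians of variable width (Hangelbroek and Ron [8]). Closest to our setting, Ivanov and Petrushev [10] obtained it for Newtonian kernels whose poles may approach the sphere. These constructions build a localized function from a small number of kernels. At a fixed depth this is impossible, as we shall see, and to our knowledge neither of the two rates was known to be the correct one.

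We show that neither is correct. The exponent is the number $\gamma$ in the abstract, with $\delta=1/p-1/s$. This holds for all $r>q\delta$, for $s=2$ when $q\ge2$, and for $p\le s\le 2$ when $q\ge3$. For $q\ge3$ and $r\ge4q$ we also treat $s>2$. In particular, $W^r_2$ is then approximated *uniformly* with exponent $r/q$, whereas spherical harmonics give $r/q-1/2$. The results cover the Poisson kernel and the multiquadric and inverse multiquadric as well. They concern exponents only: the upper bounds lose a factor $n^\epsilon$, and we impose no separation on the centers and no bound on the coefficients.

The proof has three parts. First, we place the centers along a small real curve determined by an analytic disc in the complexified sphere. The boundary of this disc is steered, one scale at a time, through the part of phase space occupied by the target. The device for modifying discs goes back to Poletsky [17] and Bu and Schachermayer [3]. What we need in addition is a nearly optimal bound on the frequency of the resulting disc. Centers coalescing on a segment or a circle were used for another purpose by Nielsen [15].

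Second, an incidence inequality shows that the phase space support of a sparse function can be reached cheaply. It uses the high–low method of Guth, Solomon and Wang [7], local entropy averages as in Hochman and Shmerkin [9], and phase space boxes as in Cohen, Pohoata and Zakharov [4].

Third, the lower bounds use Hankel forms, as in rational approximation [16]. A rank argument gives the first exponent in $\gamma$. For the second we use a trace formula, which detects that the centers lie in the interior of the complex domain.

Section 2 collects the facts we need about the sphere and its complexification. The discs and the incidence inequality are in Section 3. The main theorem is stated and proved in Section 4, and Section 5 gives two examples.

## 2 The sphere and its complexification

### 2.1 Spherical harmonics

Throughout, $q\ge2$ and
$$\kappa:=(q-1)/2,\qquad\text{so that }q=2\kappa+1.$$
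We write $dx$ for the invariant probability measure on $S^q$, and $\Delta\le0$ for the Laplace–Beltrami operator. The norm of $W^r_p$ is $\|(1-\Delta)^{r/2}f\|_p$. The number $N$ is always large. Constants $c,c_1,\dots$ may change at each occurrence. They may depend on the fixed parameters, but not on $N$, $n$, or the functions, sets and measures considered. We write $A\sim B$ for $cA\le B\le c_1A$.

The following facts can be found in [5, 19]. The harmonics of degree $\ell$ form a space of dimension $d_\ell\sim(1+\ell)^{2\kappa}$. The projection $\mathrm{pr}_\ell$ onto it has kernel $d_\ell P_\ell(x\cdot y)$, where $P_\ell(1)=1$. The leading coefficient of $P_\ell$ is $\sim2^\ell(1+\ell)^{-\kappa}$, the products $P_iP_j$ have nonnegative Legendre coefficients, and
$$P_\ell(\cosh2t)\sim(1+\ell)^{-\kappa}e^{2\ell t}\tag{2.1}$$
uniformly for $t$ in a compact subset of $(0,\infty)$.

Fix $\chi\in C_c^\infty(1/4,4)$ equal to $1$ on $[1/2,2]$, and let $T_N:=\sum\chi(\ell/N)\mathrm{pr}_\ell$. Its kernel is $O(N^q(1+N|x-y|)^{-A})$ for every $A$, so $T_N$ is bounded on each $L^p$ uniformly in $N$. Let $g$ have spectrum in $[N/4,4N]$, let $p\le s$, and let the points $x_i$ be $1/N$-separated. Then
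$$\|g\|_{W_p^r}\sim N^r\|g\|_p,\qquad \|g\|_s\le cN^{q/p-q/s}\|g\|_p,\qquad \sum_i|g(x_i)|^p\le cN^q\|g\|_p^p\quad(p<\infty).\tag{2.2}$$

Put $t_0:=\log(1/\rho)$. Up to a constant factor, our activation is
$$\phi(u)=(\cosh t_0-u)^{-a}=\sum_\ell\lambda_\ell d_\ell P_\ell(u),\qquad a\le\kappa+1,\quad a\neq0,-1,-2,\dots.$$
By the Rodrigues formula,
$$\lambda_\ell=\frac{c\,(a)_\ell}{\Gamma(\ell+q/2)}\int_{-1}^1\Big(\frac{1-u^2}{2(\cosh t_0-u)}\Big)^{\ell}\phi(u)(1-u^2)^{q/2-1}du\ne0 .$$
The expression raised to the power $\ell$ has a unique, nondegenerate maximum $\rho$ at $u=\rho$. Laplace's method gives a complete asymptotic expansion
$$\lambda_\ell=\rho^\ell\ell^{\,b}(\alpha_0+\alpha_1\ell^{-1}+\cdots),\qquad \alpha_0\ne0,\quad b:=a-\kappa-1\le0.\tag{2.3}$$
We use this together with summation by parts. If a sequence $c_\ell$ is supported in $[N/4,4N]$ and its $k$-th differences are $O(N^{-k})$ for every $k\ge0$, then
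$$\Big|\sum c_\ell u^\ell\Big|\le c_AN(1+N|1-u|)^{-A},\qquad |u|\le1.\tag{2.4}$$

### 2.2 The complex sphere

The dot product on $\mathbb C^{q+1}$ is bilinear. Let
$$Q:=\{z:z\cdot z=1\},\qquad M:=\{\zeta=y+i\omega:\ y,\omega\in S^q,\ y\cdot\omega=0\},$$
and let $d\zeta$ be the invariant probability measure on $M$. For $t\in\mathbb C$ put
$$z(\zeta,t):=\tfrac12(e^t\zeta+e^{-t}\bar\zeta)\in Q,\qquad\text{so that } z(\zeta,t+i\vartheta)=z(e^{i\vartheta}\zeta,t).$$
Every $z\in Q$ has this form with a unique $t\ge0$, which we call its *height*. It satisfies $|z|^2=\cosh2t$. The function $z\mapsto\phi(x\cdot z)$ is holomorphic at heights less than $t_0$.

The next lemma is classical (cf. [1, 14]).

**Lemma 2.1.** *Let $F$ be a polynomial, $t$ real, and $g\in L^2(S^q)$. Then*
$$\int_M|F(z(\zeta,t))|^2d\zeta=\sum_\ell P_\ell(\cosh2t)\|\mathrm{pr}_\ell F\|_2^2,\tag{2.5}$$
$$\mathrm{pr}_\ell F(x)=d_\ell e^{-\ell t}\int_M(x\cdot\bar\zeta)^\ell F(z(\zeta,t))\,d\zeta.\tag{2.6}$$
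*The functions $g^{[\ell]}(\zeta):=\int g(x)(x\cdot\bar\zeta)^\ell dx$ are orthogonal, and*
$$\|g^{[\ell]}\|_{L^2(M)}^2\sim(1+\ell)^{-3\kappa}\|\mathrm{pr}_\ell g\|_2^2.\tag{2.7}$$

*Proof.* By Schur's lemma it suffices to compute traces on each space of harmonics. For (2.5), use the addition formula and $z\cdot\bar z=\cosh2t$. For (2.6), note that $(x\cdot\bar\zeta)^\ell$ is a harmonic of degree $\ell$ and that $z(\zeta,t)\cdot\bar\zeta=e^t$. For (2.7), use $\int|x\cdot\zeta|^{2\ell}dx\sim(1+\ell)^{-\kappa}$. □

On $M$ we use the distance $d(\zeta,\zeta'):=|1-\zeta\cdot\bar\zeta'/2|$, whose square root is a metric [18, §5.1]. For $\zeta=y+i\omega$ and $\zeta'=y'+i\omega'$,
$$d(\zeta,\zeta')\sim|\zeta-\zeta'|^2+|\omega\cdot y'|,\qquad|1-x\cdot\zeta|\sim|x-y|^2+|x\cdot\omega|.\tag{2.8}$$
Hence, for $h\le1$, a ball $B(\zeta,h)$ has measure $\sim h^q$. The set $\{\zeta:|1-x\cdot\zeta|\le h\}$ has measure $O(h^{\kappa+1})$ and lies within $ch$ of the *fibre* $M_x:=\{\operatorname{Re}\zeta=x\}$. If $\mu_x$ is the uniform probability measure on $M_x$, then
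$$|1-x\cdot\zeta|\le h\quad\Longrightarrow\quad\mu_x(B(\zeta,ch))\ge c_1h^\kappa.\tag{2.9}$$
A *tube* of radius $h$ is a set $\bigcup_\vartheta B(e^{i\vartheta}\zeta,h)$. It corresponds to a ball of radius $\sim\sqrt h$ in the manifold of oriented great circles, which has dimension $4\kappa$.

On bounded parts of $Q$ we use the quasi-distance
$$\varrho(z,z'):=|z'-z|^2+|(z'-z)\cdot\bar z|.$$
Clearly $\big||z'|^2-|z|^2\big|\le2\varrho(z,z')$. Since $\zeta\cdot\zeta'=-\frac12(\zeta-\zeta')\cdot(\zeta-\zeta')$, expanding the products gives
$$\varrho(z(\zeta,t),z(\zeta',t'))\le c\,(d(\zeta,\zeta')+|t-t'|).\tag{2.10}$$
Near $Q$, let $\pi(z):=z/\sqrt{z\cdot z}$. For $z,z'\in Q$, the point $z''=z+\alpha(z'-z)$ satisfies $z''\cdot z''=1+(\alpha^2-\alpha)(z'-z)\cdot(z'-z)$. So, for bounded complex $\alpha$ and small $\varrho(z,z')$,
$$\varrho\big(z,\pi(z+\alpha(z'-z))\big)\le c\,\varrho(z,z').\tag{2.11}$$

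### 2.3 Wave packets

Fix an integer $m$ with $a+2m\ge2q$, and define the *packets*
$$k_\zeta(x):=N^{-a-2m}(1-\Delta_x)^m\phi\big(x\cdot z(\zeta,t_0-1/N)\big),\qquad\zeta\in M.$$

**Proposition 2.1.** *There is a linear operator $W$ such that*
$$T_Ng=N^q\int_MWg(\zeta)\,k_\zeta\,d\zeta,\qquad g\in L^1(S^q),\tag{2.12}$$
*and, for every $A$,*
$$|Wg(\zeta)|\le c_AN^{\kappa+1}\int\frac{|g(x)|\,dx}{(1+N|1-x\cdot\zeta|)^{A}},\qquad|k_\zeta(x)|\le \frac c{(1+N|1-x\cdot\zeta|)^{a+2m}},\tag{2.13}$$
$$\|Wg\|_1\le c\|g\|_1,\qquad\|Wg\|_2\le cN^{-\kappa/2}\|g\|_2,\qquad\Big\|N^q\int_M u(\zeta)k_\zeta\,d\zeta\Big\|_2\le cN^{\kappa/2}\|u\|_2.\tag{2.14}$$

*Proof.* Let $Wg:=\sum c_\ell g^{[\ell]}$, where
$$c_\ell:=\frac{N^{a+2m-q}\,\chi(\ell/N)\,d_\ell}{\lambda_\ell\, e^{\ell(t_0-1/N)}(1+\ell(\ell+2\kappa))^m}.$$
Then (2.12) follows from (2.6). By (2.3), the sequence $N^{-\kappa}c_\ell$ satisfies the hypothesis of (2.4). This gives the pointwise and $L^1$ bounds for $W$, and (2.7) gives the $L^2$ bound.

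On zonal functions, $\Delta$ acts as a second order differential operator with polynomial coefficients. Also $|\cosh t_0-x\cdot z(\zeta,t_0-1/N)|\sim1/N+|1-x\cdot\zeta|$. This gives the bound for $k_\zeta$. Finally, by (2.5), the adjoint of the last operator in (2.14) has squared norm at most
$$cN^{2q-2a-4m}\sup_\ell(1+\ell)^{4m+2b-\kappa}e^{-2\ell/N}\le cN^\kappa.\qquad□$$

## 3 Approximation of wave packets

We say that $E\subset M$ is *served by $n$ centers* if there is a finite dimensional space $V\subset C(S^q)$ with two properties:

- every element of $V$ is a uniform limit of networks with at most $n$ centers;
- $\operatorname{dist}_\infty(k_\zeta,V)\le N^{-q}$ for every $\zeta\in E$.

The numbers of centers add under unions. If $E$ is served by $n$ centers, then
$$N^q\int_Eu(\zeta)k_\zeta\,d\zeta\ \text{ is uniformly within }2\|u\|_1\text{ of a network with $n$ centers.}\tag{3.1}$$

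Fix an integer $J\ge2$, and put $h_j:=N^{-j/J}$. Let $E^+$ denote the $h_{J-1}$-neighborhood of $E$. We say that $E$ has *branching numbers* $L_1,\dots,L_{J-1}$ if the part of $E$ in any ball of radius $h_j$ can be covered by $L_j$ tubes of radius $h_{j+1}$. One can always take $L_j\le cN^{2\kappa/J}$.

### 3.1 Analytic discs

**Theorem 3.1.** *If $E$ has branching numbers $L_j$, then for large $N$ the set $E^+$ is served by $N^{1+c_q/J}L_1\cdots L_{J-1}$ centers, where $c_q$ depends only on $q$.*

The tubes may be chosen independently in different balls, and the gain over a construction with great circles comes from this freedom. The proof needs two lemmas. A *disc* is a map $\Gamma:\overline{\mathbb D}\to Q$ that is smooth, holomorphic in the interior, and has $\Gamma(0)\in S^q$.

**Lemma 3.1.** *Let $\Gamma$ be a disc. Every linear combination of the first $n$ Taylor coefficients of $\tau\mapsto\phi(x\cdot\Gamma(\tau))$ is a uniform limit of networks with $2n$ centers.*

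*Proof.* Near the origin, expand
$$U(\tau,\tau'):=\phi\Big(x\cdot\pi\big(\Gamma(\tau)+\overline{\Gamma(\bar\tau')}-\Gamma(0)\big)\Big)=\sum_{j,l}U_{jl}(x)\tau^j\tau'^{\,l}.$$
The coefficients in question are the $U_{j0}$ with $j<n$. Each $U(\tau,\bar\tau)$ is a single kernel with its center on $S^q$. Moreover,
$$\frac1{2n\,h^{j}}\sum_{\omega^{2n}=1}\omega^{-j}U(h\omega,h\bar\omega)\longrightarrow U_{j0}\qquad(h\to0).$$
Indeed, if $j'-l\equiv j\pmod{2n}$ and $(j',l)\ne(j,0)$, then $j'+l>j$. The same $2n$ centers are used for all $j<n$. □

Put $\varepsilon:=J^{-2}$. A disc has *speed* $n$ if $|\partial_\theta^k\Gamma(e^{i\theta})|\le c_kn^k$ for all $k\ge0$.

**Lemma 3.2.** *Let $\Gamma$ be a disc and $1\le n\le N^c$. Let $D(\theta,w)\in Q$ be smooth on $(\mathbb R/2\pi\mathbb Z)\times\overline{\mathbb D}$ and holomorphic in $w$, with*
$$D(\theta,0)=\Gamma(e^{i\theta}),\qquad|\partial_\theta^k\partial_w^lD|\le c_{kl}n^k.$$
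*Let $n':=\lceil N^\varepsilon n\rceil$. Then there is a disc $\Gamma'$ of speed $n'$ such that $\Gamma'(e^{i\theta})=D(\theta,e^{in'\theta})+O(N^{-A})$ for every $A$.*

*Proof.* Write $D=\Gamma(e^{i\theta})+\sum_{l\ge1}\sum_{k\in\mathbb Z}a_{kl}e^{ik\theta}w^l$. Then $|a_{kl}|\le c_A(1+|k|/n)^{-A}l^{-A}$ for every $A$. Substitute $w=e^{in'\theta}$ and omit the terms with $k\le-n'$. The omitted sum and each of its derivatives are $O(N^{-A})$ for every $A$. What remains is the boundary value of a holomorphic map $\tilde\Gamma$ with $\tilde\Gamma(0)=\Gamma(0)$. By the maximum principle, $\tilde\Gamma\cdot\tilde\Gamma=1+O(N^{-A})$ in $\overline{\mathbb D}$. Take $\Gamma'=\pi\circ\tilde\Gamma$. □

*Proof of Theorem 3.1.* The set $E^+$ has branching numbers $cL_1,\dots,cL_{J-2},cN^{2\kappa/J}$. It is therefore enough to serve $E$ itself.

Put $\tilde h_j:=h_j/\log N$, and let $E_j$ be a maximal $\tilde h_j$-separated subset of $E$, for $1\le j\le J$. Give each point of $E_{j+1}$ a parent in $E_j$ within distance $\tilde h_j$. Since $\#E_1\le N^{(q+1)/J}$, we may treat each tree of this forest separately. Thus we assume that $E_1=\{v_1\}$.

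We construct successively discs $\Gamma_j$ of speed $n_j$ and of height at most $t_0-h_j/2$. With $\Gamma_j$ come disjoint boundary arcs $I_v$, $v\in E_j$, of length $1/n_j$, such that
$$\varrho\big(\Gamma_j(e^{i\theta}),z(v,t_0-h_j)\big)\le c\tilde h_j,\qquad\theta\in I_v.\tag{3.2}$$
Heights need only be checked on the boundary, since $|\Gamma|^2$ is subharmonic. We begin with $\Gamma_1(\tau)=z(v_1,(t_0-h_1)\tau)$ and $n_1=1/\tilde h_1$.

Suppose that $\Gamma_j$ has been constructed. The children of each $v\in E_j$ can be divided into at most $L_j':=L_j\log^cN$ groups, each lying in a tube of radius $\tilde h_{j+1}/100$. Choose a member $\zeta_g$ of each group $g$. For each $v'\in g$ there is a number $\vartheta(v')$ with
$$d(v',e^{i\vartheta(v')}\zeta_g)\le\tilde h_{j+1}/25,\qquad|\vartheta(v')|\le c\tilde h_j.$$
By the triangle inequality for $\sqrt d$, these numbers are $\tilde h_{j+1}/3$-separated within a group. Put $z_g:=z(\zeta_g,t_0-h_j)$. We modify $\Gamma_j$ twice.

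*First modification: reaching the points $z_g$.* Divide $I_v$ equally among the groups. Let $\chi_g$ be a smooth cutoff supported in the arc of $g$ and equal to $1$ on its middle third. With a large fixed integer $k$, put
$$D(\theta,w):=\pi\Big(\Gamma_j(e^{i\theta})+\sum_g\chi_g(\theta)\big(1-(1-w)^k\big)\big(z_g-\Gamma_j(e^{i\theta})\big)\Big).$$
By (2.10), (2.11) and (3.2), the height of $D$ over $I_v$ is $t_0-h_j+O(\tilde h_j)$. Apply Lemma 3.2 with $n=n_jL_j'$ to obtain a disc $\Gamma'$ of speed $n'$. The middle third of the arc of $g$ contains an arc $I_g$ of length $N^{-\varepsilon}/n'$ on which $|1-e^{in'\theta}|\le N^{-\varepsilon}$. Consequently,
$$\Gamma'=z_g+O(N^{-k\varepsilon})\quad\text{on }I_g.\tag{3.3}$$
We require $k\varepsilon\ge2$.

*Second modification: moving along the tubes.* Take a bounded convex domain in $\{\operatorname{Re}w<1\}$ that contains $0$ and has a smooth boundary containing the segment $[1-i,1+i]$. Let $\psi$ map $\mathbb D$ conformally onto it, with $\psi(0)=0$. This map is smooth up to the boundary. With new cutoffs $0\le\chi_g\le1$ adapted in the same way to the arcs $I_g$, put
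$$D(\theta,w):=\pi\Big(\Gamma'(e^{i\theta})+\sum_g\Big[z\big(\zeta_g,\ t_0-h_j+\chi_g(\theta)(h_j-h_{j+1})\psi(w)\big)-z_g\Big]\Big).$$
By (3.3), the height of $D$ over $I_g$ is at most $t_0-h_{j+1}+O(N^{-2})$. Lemma 3.2, with $n=N^\varepsilon n'$, gives a disc $\Gamma_{j+1}$ of speed $n''$ and of height at most $t_0-h_{j+1}/2$.

The middle third of $I_g$ contains many periods of $e^{in''\theta}$. So, on a subarc of it,
$$\Gamma_{j+1}=z(e^{i\vartheta}\zeta_g,\ t_0-h_{j+1})+O(N^{-2}),$$
where $\vartheta$ runs through $[-h_j/2,h_j/2]$ and $|d\vartheta/d\theta|\le ch_jn''$. For each $v'\in g$, the inequality $|\vartheta-\vartheta(v')|\le\tilde h_{j+1}/10$ then holds on an arc of length at least $c\tilde h_{j+1}/(h_jn'')$. These arcs are disjoint. By (2.10), we obtain (3.2) at level $j+1$, with
$$n_{j+1}=N^{1/J+4\varepsilon}L_j\,n_j.$$
This completes the induction, and $n_J\le N^{1+5/J}\prod L_j$.

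*Passing to the packets.* Let $v=y+i\omega\in E_J$ and $z_v:=z(v,t_0-1/N)$. Complete $y,\omega$ to a real orthonormal basis. Let $\Pi_v$ be the polydisc about $z_v$ with radii $c\tilde h_J$ in the directions $y,\omega$, and $c\tilde h_J^{1/2}$ in the others.

For $z\in Q$ we have $2(z-z_v)\cdot z_v=-(z-z_v)\cdot(z-z_v)$. Also $z_v,\bar z_v$ form a uniformly well conditioned basis of the span of $y,\omega$. Hence, by (2.10), $\frac12\Pi_v$ contains $z(\zeta,t_0-1/N)$ whenever $d(\zeta,v)\le\tilde h_J$, provided $c$ is large. On the other hand, $\varrho(z_v,\pi(z))\le c_1\tilde h_J$ on $2\Pi_v$.

Take the product grid of roots of unity of order $l:=\lceil\log^2N\rceil$ on the distinguished boundary of $\Pi_v$. Call the images of its points under $\pi$ the *nodes*. Apply the first modification once more, to $\Gamma_J$, with the nodes in place of the $z_g$. We obtain a disc $\Gamma$ of height at most $t_0-1/(3N)$. For each node, it stays within $O(N^{-k\varepsilon})$ of that node on an arc of length $1/n_*$, where $n_*:=N^{3\varepsilon}n_J$.

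Such an arc has harmonic measure at least $c$ at the point $\tau$ at distance $1/n_*$ from its midpoint. By the two constants theorem, $\Gamma(\tau)$ is within $O(N^{-ck\varepsilon})$ of the node, with $c$ absolute.

Let $V$ be the space of Lemma 3.1 with $n=\lceil n_*\log^2N\rceil$. Let $F(z)$ be the class of $x\mapsto\phi(x\cdot z)$ in $C(S^q)/V$. At heights at most $t_0-1/(4N)$, the function $F$ and its first derivatives are $O(N^{|a|+1})$. The Schwarz lemma gives $\|F(\Gamma(\tau))\|\le cN^{|a|+1}|\tau|^n$. So for any given $A$, and $k$ large enough, $F=O(N^{-A})$ at all the nodes.

The Lagrange polynomials of our grid are bounded by $1$ on $\Pi_v$. The error in interpolating $F\circ\pi$ there is $O(N^{|a|+1}2^{-l})$. Thus $F\circ\pi=O(N^{1-A})$ on $\Pi_v$. Finally,
$$\Delta_x\phi(x\cdot z)=\sum_{i<j}(z_i\partial_{z_j}-z_j\partial_{z_i})^2\phi(x\cdot z),$$
and these vector fields are tangent to $Q$. For $A$ large, Cauchy's estimates show that $\operatorname{dist}_\infty(k_\zeta,V)\le N^{-q}$ for all $\zeta\in E$. □

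### 3.2 An incidence inequality

Partition $M$ into *cells* of diameter $O(1/N)$ and measure $\sim N^{-q}$. Let $\nu$ be a probability measure on $S^q$ supported on at most $N^{q+1}$ points. Its lift to $M$ is $\mu:=\int\mu_x\,d\nu(x)$. The next theorem says that the cells on which $\mu$ is large can be served cheaply.

**Theorem 3.2.** *Let $\epsilon>0$, let $J$ be sufficiently large, and then let $N$ be sufficiently large. For each $S$ with $1/N\le S\le N^q$, there is a union of cells $E$ such that $E^+$ is served by $N^{q+\epsilon}/S$ centers, and the remaining cells $C$ satisfy*
$$\mu(C)\le N^{-q}S^{1+1/\kappa}\quad\text{if }q\ge3,\qquad\qquad\sum_C\mu(C)^2\le cN^{-2}(1+S^3)\log N\quad\text{if }q=2.$$

We deduce it from the following proposition.

**Proposition 3.1.** *Let $\epsilon$, $J$, $N$ be as above, and $\lambda>0$. Let $F$ be a nonempty union of cells, each of $\mu$-measure at least $\lambda N^{-q}$, and put $\theta:=\mu(F)$. Then there is a union of cells $E\subset F$ with $\mu(E)\ge\theta/\log^cN$ and with branching numbers satisfying*
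$$N\prod L_j\le N^{q+\epsilon}\big(\lambda\,\theta^{(1/\kappa-1)_+}\big)^{-\kappa/(\kappa+1)}.$$

*Proof.* In this proof only, let $\eta:=1/J$. The symbol $o(1)$ refers to $N\to\infty$ with $J$ fixed.

*Step 1. Coordinates and partitions.* Losing a constant factor in measure, we work in one of finitely many small charts given by gnomonic projection. A point of $M$ becomes a point $x=(u,v)\in\mathbb R^{q-1}\times\mathbb R$, together with the slope $\xi\in\mathbb R^{q-1}$ of a hyperplane through it. We have $d\mu\le c\,d\nu\,d\xi$, and by (2.8),
$$d(\zeta,\zeta')\sim|u'-u|^2+|\xi'-\xi|^2+|v'-v-\xi\cdot(u'-u)|.$$

Let $\mathcal U_j$ and $\mathcal I_j$ be the partitions according to the grid cube of side $h_j^{1/2}$ containing $u$ and $\xi$, respectively. Let $\mathcal X$ be the partition according to the atom $x$. For $2l\le i+j$, let $\mathcal P(i,j,l)$ be the partition by $\mathcal U_i$, $\mathcal I_j$ and $\lfloor(v-\xi_0\cdot u)/h_l\rfloor$, where $\xi_0$ is the center of the $\xi$-cube. Its parts are comparable to the boxes
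$$|u'-u|\le h_i^{1/2},\qquad|\xi'-\xi|\le h_j^{1/2},\qquad|v'-v-\xi\cdot(u'-u)|\le h_l.$$
In particular, the parts of $\mathcal C_j:=\mathcal P(j,j,j)$ are comparable to balls of radius $h_j$.

Consider these partitions, with indices from $0$ to $J$, and all their joins. There are $k_0=O(1)$ of them, each with at most $N^c$ parts. We pass to a subset on which all are uniform. Discard the parts whose intersection with $F$ has measure below $\theta N^{-c-1}$. By pigeonholing, there is a set $F_1\subset F$ of measure at least $\theta/\log^cN$ such that, for each $\mathcal P$, the parts meeting $F_1$ intersect $F$ in measure between some $m_{\mathcal P}$ and $2m_{\mathcal P}$. Now delete repeatedly any part whose remaining measure is below $m_{\mathcal P}\mu(F_1)/(2k_0\theta)$. At most half of $F_1$ is lost.

Call the remainder $F'$, and let $\mu'$ be the normalized restriction of $\mu$ to $F'$. Let $N^{\mathsf H(\mathcal P)}$ be the number of parts of $\mathcal P$ meeting $F'$. Each of them has $\mu'$-measure $N^{-\mathsf H(\mathcal P)}$, within a power of $\log N$. So $\mathsf H$ is the Shannon entropy to base $N$, up to $o(1)$, and we may use the chain rule and the monotonicity of conditional entropy. Define
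$$\begin{aligned}\sigma_j&:=2\kappa\eta-\mathsf H(\mathcal U_{j+1}\vee\mathcal I_{j+1}\mid\mathcal C_j),\\ w_j&:=\eta-\mathsf H(\mathcal C_{j+1}\mid\mathcal C_j\vee\mathcal U_{j+1}\vee\mathcal I_{j+1}),\\ \beta_j&:=\kappa\eta-\mathsf H(\mathcal I_{j+1}\mid\mathcal X\vee\mathcal I_j).\end{aligned}$$
Up to $o(1)$, these lie in $[0,2\kappa\eta]$, $[0,\eta]$ and $[0,\kappa\eta]$, and
$$\mathsf H(\mathcal C_{j+1})-\mathsf H(\mathcal C_j)=q\eta-\sigma_j-w_j+o(1).\tag{3.4}$$

Let $E$ be the union of the cells meeting $F'$. For $j\ge1$, a part of $\mathcal C_j\vee\mathcal U_{j+1}\vee\mathcal I_{j+1}$ has Euclidean diameter $O(h_{j+1}^{1/2})$, so $O(1)$ tubes of radius $h_{j+1}$ cover it. Therefore $E$ has branching numbers with
$$N\prod L_j\le N^{q-\sum\sigma_j+o(1)}.$$
The set $F$ contains at most $\theta N^q/\lambda$ cells. Also $\mu(F')\le N^{\mathsf H(\mathcal I_J\mid\mathcal X)-\kappa+o(1)}$. Hence
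$$\sum(\sigma_j+w_j)\ge\log_N(\lambda/\theta)-o(1),\qquad\sum\beta_j\le\log_N(1/\theta)+o(1).$$
The proposition will thus follow from
$$\sum w_j\le\max(1,1/\kappa)\sum\beta_j+\frac1\kappa\sum\sigma_j+\epsilon.\tag{3.5}$$

*Step 2. A local estimate.* Fix $i<k$ with $2k-i\le J$. Call $j\in(i,k]$ *exceptional* if
$$\sum_{l=i}^{j-1}\beta_l+\sum_{l=j}^{2j-i-1}\sigma_l\ge\kappa\eta(j-i)-q\eta.$$
We claim that
$$\sum_{l=i}^{k-1}w_l\le\sum_{l=i}^{k-1}\beta_l+\eta\,\#\{\text{exceptional }j\}+o(1).\tag{3.6}$$

The partition $\mathcal X_j:=\mathcal P(2j-i,i,j)$ is coarser than $\mathcal X\vee\mathcal I_i$. Put
$$A_j:=\mathsf H(\mathcal X_j\mid\mathcal C_j),\qquad B_j:=\mathsf H(\mathcal C_j\mid\mathcal X_j).$$
Then $B_j\ge\mathsf H(\mathcal I_j\mid\mathcal X\vee\mathcal I_i)-o(1)$ and $A_j\ge\sum_{l=j}^{2j-i-1}\mathsf H(\mathcal U_{l+1}\mid\mathcal C_l)-o(1)$. Consequently,
$$B_j\ge\kappa\eta(j-i)-\sum_{l=i}^{j-1}\beta_l-o(1),\qquad A_j\ge\kappa\eta(j-i)-\sum_{l=j}^{2j-i-1}\sigma_l-o(1).\tag{3.7}$$

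For $I\in\mathcal I_i$, let $\nu_I$ be the $x$-marginal of $\mu'|_I$. For $\zeta=(u,v,\xi)\in I$ and a constant $\Lambda$, put
$$\mathsf m_{j,l}(\zeta;\Lambda):=\nu_I\{x':\ |u'-u|\le\Lambda h_j^{1/2},\ \ |v'-v-\xi\cdot(u'-u)|\le\Lambda h_l\}.$$
For $\zeta\in F'$ and large $\Lambda$,
$$\mathsf m_{i,i}\le N^{-\mathsf H(\mathcal C_i)+o(1)},\qquad\mathsf m_{j,j}\ge N^{A_j-\mathsf H(\mathcal X_j)-o(1)}=N^{B_j-\mathsf H(\mathcal C_j)-o(1)}.\tag{3.8}$$
The first estimate holds because only $O(1)$ parts of $\mathcal C_i$ contribute. For the second, the part of $\mathcal C_j\vee\mathcal I_i$ containing $\zeta$ meets $N^{A_j+o(1)}$ parts of $\mathcal X_j$ within $F'$, and all of these project into the box.

We show that for each $\Lambda$ there is a $\Lambda'$ such that, outside a set of $\mu'$-measure $o(1)$,
$$\mathsf m_{j,j-1}(\zeta;\Lambda)\le N^{\sigma_{j-1}-\kappa\eta+o(1)}\,\mathsf m_{j-1,j-1}(\zeta;\Lambda'),\tag{3.9}$$
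and, unless $j$ is exceptional,
$$\mathsf m_{j,j}(\zeta;\Lambda)\le cN^{-\eta}\,\mathsf m_{j,j-1}(\zeta;\Lambda').\tag{3.10}$$

To prove (3.9), fix a part $C$ of $\mathcal C_{j-1}\vee\mathcal I_i$. Within $F'$, the partition $\mathcal U_j\vee\mathcal I_j$ splits it into $N^{2\kappa\eta-\sigma_{j-1}+o(1)}$ pieces, whose measures agree within a power of $\log N$. A given $x'$ lies in the boxes belonging to $O(N^{\kappa\eta})$ of these pieces. Hence
$$\sum_{\text{pieces}}\sup\mathsf m_{j,j-1}(\cdot\,;\Lambda)\le cN^{\kappa\eta}\inf_C\mathsf m_{j-1,j-1}(\cdot\,;\Lambda'),$$
and Markov's inequality gives (3.9).

To prove (3.10), write $h:=h_j$ and $h':=h_{j-1}$. Let $\psi\ge0$ be a test function on $\mathbb R^q$ equal to $1$ on a large cube. For $\xi\in I$, put
$$\psi_\xi(u,v):=\psi\big(u/\sqrt h,\ (v-\xi\cdot u)/h\big),\qquad g(x,\xi):=(\nu_I*\psi_\xi)(x).$$
Choose $\psi_0\in C_c^\infty(\mathbb R)$ with $|1-\hat\psi_0(\tau)|\le c\min(1,|\tau|^q)$. Let $g_0$ be the convolution of $g$, in the variable $v$, with $\psi_0(\cdot/h')/h'$.

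For each $\zeta\in F'$, the inequalities
$$g\ge\mathsf m_{j,j}(\zeta;\Lambda),\qquad|g_0|\le cN^{-\eta}\mathsf m_{j,j-1}(\zeta;\Lambda')$$
hold on $B(\zeta,h)\cap I$, a set of Lebesgue measure $\sim h^q$. If (3.10) fails at $\zeta$ with twice this constant, then $|g-g_0|\ge g/2$ on that set. Let $Z$ be the number of parts of $\mathcal C_j$ containing such a point. By (3.8),
$$Z\,h^qN^{A_j+B_j-\mathsf H(\mathcal X_j)-\mathsf H(\mathcal C_j)-o(1)}\le\iint|g-g_0|^2\,dx\,d\xi.\tag{3.11}$$

We estimate the integral by Plancherel's theorem in $x$. We have $\hat\psi_\xi(\alpha,\tau)=h^{\kappa+1}\hat\psi(\sqrt h(\alpha+\tau\xi),h\tau)$. Let $\xi_I$ be the center of $I$, and put
$$\Omega_I(\alpha,\tau):=\big(1+h^2\tau^2+h^2h_i^{-1}|\alpha+\tau\xi_I|^2\big)^{-q}.$$
For $\xi\in I$, the rapid decay of $\hat\psi$ gives
$$|\hat\psi_\xi|^2\le ch^{2\kappa+2}\,\Omega_I\,(1+\sqrt h\,|\alpha+\tau\xi|)^{-q}.$$
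The integral of the last factor in $\xi$ is $O((\sqrt h|\tau|)^{-2\kappa})$. Therefore
$$\int_I|\hat\psi_\xi|^2\,|1-\hat\psi_0(h'\tau)|^2d\xi\le ch^{\kappa+2}h'^{\,2\kappa}\,\Omega_I.$$
The inverse Fourier transform of $\Omega_I$ is $O(h^{-q}h_i^\kappa)$, and it decays exponentially on the scale of the parts of $\mathcal X_j$. Thus
$$\sum_I\int|\hat\nu_I|^2\Omega_I\le ch^{-q}h_i^\kappa\sum_{X\in\mathcal X_j}\mu'(X)^2\le h^{-q}h_i^\kappa N^{-\mathsf H(\mathcal X_j)+o(1)}.$$
Inserting these bounds in (3.11), we find
$$ZN^{-\mathsf H(\mathcal C_j)}\le N^{\kappa\eta(j-i)+2\kappa\eta-A_j-B_j+o(1)}.$$
If $j$ is not exceptional, (3.7) shows that the right side is at most $N^{-\eta+o(1)}$. This proves (3.10).

Now choose a point at which all the estimates (3.9) and (3.10) hold, with $\Lambda$ increasing as $j$ decreases from $k$ to $i+1$. For exceptional $j$, use $\mathsf m_{j,j}\le\mathsf m_{j,j-1}$ in place of (3.10). Together with (3.8), this gives
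$$B_k-\mathsf H(\mathcal C_k)\le-\mathsf H(\mathcal C_i)+\sum_{l=i}^{k-1}\big(\sigma_l-(\kappa+1)\eta\big)+\eta\,\#\{\text{exceptional }j\}+o(1).$$
In view of (3.4) and (3.7), this is (3.6).

*Step 3. Summing over the scales.* Suppose that (3.5) fails for arbitrarily large $J$, each time for arbitrarily large $N$. For each such $J$, take $N$ so large that all the $o(1)$ terms add up to less than $1/J$. Interpolate the partial sums of $w_j$, $\beta_j$, $\sigma_j$ linearly at the points $j/J$. Along a subsequence, they converge uniformly to nondecreasing Lipschitz functions $w,\beta,\sigma$ on $[0,1]$, with $w'\le1$.

Let $t\in(0,1)$ be a common point of differentiability. If $\beta'(t)+\sigma'(t)\ge\kappa$, then $w'(t)\le(\beta'(t)+\sigma'(t))/\kappa$. Otherwise there is a $\kappa'<\kappa$ such that, for all small $\tau>0$,
$$\beta(t+\tau)-\beta(t)+\sigma(t+2\tau)-\sigma(t+\tau)\le\kappa'\tau.$$
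Apply (3.6) with $i=\lfloor tJ\rfloor$ and $k=\lfloor(t+\tau)J\rfloor$. The exceptional $j$ satisfy $(j-i)/J\to0$, uniformly. So $w(t+\tau)-w(t)\le\beta(t+\tau)-\beta(t)$, and $w'(t)\le\beta'(t)$.

In both cases $w'\le\max(1,1/\kappa)\beta'+\sigma'/\kappa$. Integrating contradicts the failure of (3.5). □

*Proof of Theorem 3.2.* Let $q\ge3$, so that $\kappa\ge1$, and put $\lambda=S^{1+1/\kappa}$. Apply Proposition 3.1, with $\epsilon/2$, to the union of the cells of measure at least $\lambda N^{-q}$. Remove the resulting set and repeat. After $\log^cN$ steps no cell remains. Theorem 3.1 serves each set removed, with its neighborhood, by $N^{q+\epsilon/2+c_q/J}/S$ centers.

If $q=2$, do the same for each $\lambda=1,2,4,\dots$ with the cells of measure in $[\lambda N^{-2},2\lambda N^{-2})$, stopping when $\lambda\theta\le S^3$. The cells left from each class contribute at most $2N^{-2}S^3$ to $\sum\mu(C)^2$. The cells of measure below $N^{-2}$ contribute at most $N^{-2}$. □

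**Corollary 3.1.** *Let $q\ge3$, let $\epsilon,J,N$ be as in Theorem 3.2, and put $U_x:=\{\zeta:|1-x\cdot\zeta|\le N^{-1+1/(2J)}\}$. Let $1\le S\le N^\kappa$. Then the union of any*
$$K:=\lceil N^{\kappa+1}S^{-1-1/\kappa}\rceil$$
*of the sets $U_x$ is served by $cN^{q+\epsilon}/S$ centers.*

*Proof.* Let $\nu$ give mass $1/K$ to each of the points. By (2.9), each point of their fibres is within $c/N$ of a cell of measure at least $cN^{-\kappa}/K$. Apply Theorem 3.2 with a small constant multiple of $S$. □

## 4 Approximation by ZF networks

Let
$$\mathcal E_n(W^r_p,L^s):=\sup_{\|f\|_{W^r_p}\le1}\ \inf_{c_k\in\mathbb C,\ y_k\in S^q}\Big\|f(x)-\sum_{k=1}^nc_k\phi(x\cdot y_k)\Big\|_s.$$

**Theorem 4.1.** *Let $q\ge2$, $0<\rho<1$, and $\phi(u)=(1-2\rho u+\rho^2)^{-a}$, where $a\le(q+1)/2$ and $a\ne0,-1,-2,\dots$. Put $\delta:=(1/p-1/\min(s,2))_+$. Assume one of the following.*

*(a) $1\le p\le s\le2$ and $r>q\delta$, with $s=2$ if $q=2$. In this case let*
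$$\gamma:=\min\Big\{\frac{r-\kappa\delta}q,\ \frac{r-q\delta}{\kappa+1}\Big\}.$$

*(b) $q\ge3$, $2<s\le\infty$, $1\le p\le\infty$ and $r\ge4q$. In this case let $\gamma:=(r-\kappa\delta)/q$.*

*Then, for every $\epsilon>0$ and $n\ge2$,*
$$c\,n^{-\gamma}(\log n)^{-c_1}\le\mathcal E_n(W^r_p,L^s)\le c_\epsilon\,n^{-\gamma+\epsilon}.$$

### 4.1 Upper estimates

In case (b) we may assume that $p\le2$ and $s=\infty$. We first approximate a single band of frequencies.

**Lemma 4.1.** *Let $\epsilon>0$, and let $g$ have spectrum in $[N/2,2N]$, with $\|g\|_p\le1$. Let $1\le S\le N^\kappa$ and $R:=N^\kappa S^{1+1/\kappa}$. There is a network $G$ with at most $cN^{q+\epsilon}/S$ centers such that*
$$\|g-G\|_s\le c\sqrt{\log N}\,R^\delta\ \text{ in case (a)},\qquad\|g-G\|_\infty\le c\sqrt{\log N}\,R^\delta S^2\ \text{ in case (b)}.$$

*Proof.* Take $J\ge c_q/\epsilon$ as in Theorem 3.2, and take $m$ with $a+2m\ge2qJ$. Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to the set $\{|g|>c_0R^{1/p}\}$ and $c_0$ is large. Then $g=T_Ng_1+T_Ng_2$, and
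$$\|g_1\|_1\le R^{1/p-1},\qquad\|g_2\|_{\min(s,2)}\le cR^\delta.\tag{4.1}$$
In case (a) it therefore suffices to approximate $T_Ng_1$.

Suppose first that $q\ge3$. The number $K$ of Corollary 3.1 is $\lceil N^q/R\rceil$. By (2.2), the set where $g_1\ne0$ is covered by $K$ caps of radius $1/N$. Let $x_i$ be their centers. By (2.13), $Wg_1=O(N^{-q})$ outside $\bigcup U_{x_i}$. Now (2.12), (3.1) and Corollary 3.1 give a network that is uniformly within $O(1)$ of $T_Ng_1$.

Next let $q=2$. Obtain $\nu$ by moving the mass of $|g_1|\,dx/\|g_1\|_1$ to the nearest points of a $1/N$-net. By (2.13) and (2.9), for every $A$,
$$|Wg_1(\zeta)|\le c_A\|g_1\|_1N^2\sum_{i\ge0}2^{-Ai}\mu\big(B(\zeta,c2^i/N)\big).$$
Take $E$ from Theorem 3.2. If $\zeta\notin E^+$, the balls that meet $E$ contribute $O(\|g_1\|_1)$ to this bound, provided $A$ is large. The $i$-th ball meets $O(4^i)$ cells. By the Cauchy–Schwarz inequality,
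$$\int_{M\setminus E^+}|Wg_1|^2\le c\|g_1\|_1^2\Big(1+N^2\sum_{C\not\subset E}\mu(C)^2\Big)\le c\|g_1\|_1^2\,S^3\log N.$$
Use (3.1) on $E^+$ and (2.14) on its complement. The $L^2$ error in approximating $T_Ng_1$ is at most $c\sqrt{R\log N}\,\|g_1\|_1$. With (4.1), this completes case (a).

In case (b), $T_Ng_1$ has already been approximated uniformly. For $T_Ng_2$ we use random selection, a standard device in uniform approximation (cf. [12]). First remove $K$ sets $U_x$ in succession, each time taking one that maximizes the remaining integral of $|Wg_2|^2$. Their union $E$ is served by Corollary 3.1, and
$$\int_{U_x\setminus E}|Wg_2|^2\le\|Wg_2\|_2^2/K\qquad\text{for every }x.$$
Outside $U_x$ we have $|k_\zeta(x)|\le cN^{-q}\le c/K$, by the choice of $m$. Hence
$$\int_{M\setminus E}|Wg_2(\zeta)|^2|k_\zeta(x)|\,d\zeta\le cN^{-\kappa}\|g_2\|_2^2/K.$$

Partition $M$ into $O(N^{2\kappa})$ sets $\Theta$, each invariant under $\zeta\mapsto e^{i\vartheta}\zeta$ and contained in a tube of radius $1/N$. By Theorem 3.1, each is served by $N^{1+\epsilon}$ centers. Integrating (2.13) first in $\vartheta$, we get $\int_\Theta|k_\zeta(x)|\,d\zeta\le cN^{-q}$. So the functions $f_\Theta:=N^q\int_{\Theta\setminus E}Wg_2\,k_\zeta\,d\zeta$ satisfy
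$$\sum_\Theta|f_\Theta(x)|^2\le cN^{\kappa+1}\|g_2\|_2^2/K\le cS^2R^{2\delta}.$$

Select each $\Theta$ independently with probability $1/S$. With probability at least $3/4$, at most $cN^{2\kappa}/S$ sets are selected. Apply Hoeffding's inequality on a net of $N^c$ points, which suffices because the gradients are $O(N^c)$. It shows that, with probability at least $3/4$,
$$\Big\|\sum_\Theta f_\Theta-S\sum_{\Theta\text{ selected}}f_\Theta\Big\|_\infty\le c\sqrt{\log N}\,S^2R^\delta.$$
Fix a selection with both properties, and apply (3.1) to $E$ and to the selected sets. □

*Proof of the upper estimate in Theorem 4.1.* Let $\|f\|_{W^r_p}\le1$ and $N_0:=n^{1/q}$. Use a smooth dyadic partition of unity to write $f=f_0+\sum_Nf_N$, with $N=N_0,2N_0,4N_0,\dots$. Here $f_0$ is a polynomial of degree at most $N_0$ with $\|f_0\|_\infty\le cn$. Each $f_N$ has spectrum in $[N/2,2N]$, and $\|f_N\|_p\le cN^{-r}$.

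For $f_0$ we use [13, Theorem 4.1]. It states that a polynomial $P$ of degree $\ell_0$ is approximated by a network with $O((\ell_0+\ell_1)^q)$ centers, with uniform error at most
$$c\,E_{\ell_1}(\phi)\,\|P\|_\infty\big/\min_{\ell\le\ell_0}|\lambda_\ell|.$$
Here $E_{\ell_1}(\phi)\le c\rho^{\ell_1/2}$ is the error of best uniform approximation of $\phi$ by polynomials of degree $\ell_1$. With $\ell_1=4\ell_0$, this approximates $f_0$ by $O(n)$ centers with an error smaller than any power of $n$.

For $N\le N_1:=n^{1/(\kappa+1)}$, apply Lemma 4.1 with $S=N^q/n\in[1,N^\kappa]$. Discard the $f_N$ with $N>N_1$. Altogether we use $O(n^{1+\epsilon}\log n)$ centers.

In case (a), the error for $f_N$ is at most $c\sqrt{\log n}\,N^{-r}R^\delta$. For fixed $n$ this is a power of $N$, so it is largest at an endpoint. At $N_0$ we have $R=N_0^\kappa$, and at $N_1$ we have $R=N_1^q$. These give the two exponents in $\gamma$. By (2.2), the discarded terms contribute $O(N_1^{-r+q\delta})$.

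In case (b), the error for $f_N$ is at most $c\sqrt{\log n}\,N^{-r+\kappa\delta}S^3$. Since $r\ge4q$, this is largest at $N_0$. The discarded terms contribute $O(N_1^{q-r})=O(n^{-r/q})$.

As $\epsilon$ is arbitrary, the upper estimate follows. □

### 4.2 Lower estimates

Put $t_1:=t_0+1/N$ and $t_2:=t_0+2/N$. For $g\in L^1(S^q)$ and $t>t_0$, define a function on $M$ by
$$\mathcal A_tg:=N^b\sum_\ell d_\ell\lambda_\ell^{-1}e^{-\ell t}g^{[\ell]}.$$
The following estimate applies to an individual target and to all choices of centers.

**Theorem 4.2.** *Let $1\le s\le2$, and let $f\ne0$ have spectrum in $[N/4,4N]$. Let $U$ be a uniform limit of polynomials on the part of $Q$ of height at most $t_2$. Suppose that*
$$|\mathcal A_{t_2}f(\zeta)|^2\le\operatorname{Re}U(z(\zeta,t_2))\quad(\zeta\in M),\qquad n\max_{S^q}\operatorname{Re}U\le c_0N^{q+\kappa}\|f\|_2^2,$$
*where $c_0$ is a sufficiently small constant. Then every network $G$ with $n$ centers satisfies*
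$$\|f-G\|_s^s\ge c\,\|f\|_2^2\,\|\mathcal A_{t_2}f\|_\infty^{s-2}.$$

*Proof.* Let $\mathcal H$ be the completion of the polynomials in the norm (2.5) with $t=t_2$. Its reproducing kernel is
$$\mathcal K(z,z')=\sum_\ell d_\ell P_\ell(z\cdot\bar z')/P_\ell(\cosh2t_2).$$
By (2.1), $\mathcal K(z,z)\le cN^q$ at height $t_1$. Put $\Phi^{-1}:=\sum\lambda_\ell^{-1}\mathrm{pr}_\ell$. For polynomials $F_1,F_2$, define the Hankel form
$$\mathcal B_g(F_1,F_2):=N^b\int g\,\Phi^{-1}(F_1F_2)\,dx=\int_M\mathcal A_tg(\zeta)\,(F_1F_2)(z(\zeta,t))\,d\zeta.\tag{4.2}$$
The second equality holds for every $t>t_0$, by (2.6). We regard $\mathcal B_g$ as an operator from $\mathcal H$ to its dual, and write $\mathfrak S_s$ for the Schatten classes.

*An upper bound for the form.* Take $t=t_1$ in (4.2). Restriction from height $t_2$ to height $t_1$ is a contraction, so $\|\mathcal B_g\|\le\|\mathcal A_{t_1}g\|_\infty$. The bound for $\mathcal K$ gives $\|\mathcal B_g\|_{\mathfrak S_1}\le cN^q\|\mathcal A_{t_1}g\|_1$. Both estimates hold with an arbitrary function on $M$ in place of $\mathcal A_{t_1}g$. By interpolation,
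$$\|\mathcal B_g\|_{\mathfrak S_s}^s\le cN^q\|\mathcal A_{t_1}g\|_s^s.$$
Applying (2.4) on dyadic blocks, we see that the kernel of $\mathcal A_{t_1}$ is $O\big(N^b(1/N+|1-x\cdot\zeta|)^{b-q}\big)$. Since $b\le0$, its integral over $M$ is $O(N^\kappa)$. By (2.7),
$$\|\mathcal A_{t_1}g\|_2^2\le cN^{2b}\sup_\ell(1+\ell)^{\kappa-2b}e^{-2\ell/N}\,\|g\|_2^2\le cN^\kappa\|g\|_2^2.$$
Interpolating again, we obtain, for every $g\in L^s$,
$$\|\mathcal B_g\|_{\mathfrak S_s}^s\le cN^{q+\kappa}\|g\|_s^s.\tag{4.3}$$

*A lower bound for the form of $f$.* Write $\mathcal K(x,x')^2=\sum a_\ell d_\ell P_\ell(x\cdot x')$. Then
$$\|\mathcal B_f\|_{\mathfrak S_2}^2=N^{2b}\sum a_\ell\lambda_\ell^{-2}\|\mathrm{pr}_\ell f\|_2^2.$$
All products $P_iP_j$ contribute nonnegatively to $a_\ell$. Keep those with $i+j=\ell$ and $i,j\ge\ell/3$. Comparing leading coefficients, each contains $P_\ell$ with coefficient $\sim\ell^{-\kappa}$. By (2.1), $a_\ell\ge c\ell^{q+\kappa}e^{-2\ell t_2}$. Hence
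$$\|\mathcal B_f\|_{\mathfrak S_2}^2\ge2c_0N^{q+\kappa}\|f\|_2^2,\tag{4.4}$$
which fixes $c_0$.

*The trace formula.* We may assume that the centers $y_k$ of $G$ are distinct. Let $P$ be the orthogonal projection of $\mathcal H$ onto the span of the kernels $\mathcal K(\cdot,y_k)$, and let $e_1,\dots,e_n$ be an orthonormal basis of this span. Since $\mathcal B_G(F_1,F_2)=N^b\sum c_kF_1(y_k)F_2(y_k)$, we have $\mathcal B_G(1-P)=0$.

The kernels $\mathcal K(\cdot,y_k)$ are linearly independent. They are eigenvectors of the adjoint of multiplication by $U$, with eigenvalues $\overline{U(y_k)}$. Computing the trace on their span in two ways gives
$$\sum_{i=1}^n\int_M\big(U|e_i|^2\big)(z(\zeta,t_2))\,d\zeta=\sum_{k=1}^nU(y_k).$$
Now take $t=t_2$ in (4.2). By the hypotheses on $U$,
$$\|\mathcal B_fP\|_{\mathfrak S_2}^2\le\sum_i\int_M|\mathcal A_{t_2}f(\zeta)|^2|e_i(z(\zeta,t_2))|^2d\zeta\le\sum_k\operatorname{Re}U(y_k)\le c_0N^{q+\kappa}\|f\|_2^2.$$
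Moreover $\mathcal B_f(1-P)=\mathcal B_{f-G}(1-P)$. So (4.4) and (4.3) yield
$$c_0N^{q+\kappa}\|f\|_2^2\le\|\mathcal B_f(1-P)\|_{\mathfrak S_2}^2\le\|\mathcal B_f\|^{2-s}\|\mathcal B_{f-G}\|_{\mathfrak S_s}^s\le cN^{q+\kappa}\|\mathcal A_{t_2}f\|_\infty^{2-s}\|f-G\|_s^s.\qquad□$$

*Proof of the lower estimate in Theorem 4.1.* Consider the bumps
$$f_y(x):=N^{-q}\sum_\ell\chi(\ell/N)d_\ell P_\ell(x\cdot y).$$
They satisfy $\|f_y\|_p\le cN^{-q/p}$ and $\|f_y\|_2^2\sim N^{-q}$. By (2.3) and (2.4),
$$|\mathcal A_{t_2}f_y(\zeta)|\le c_A(1+N|1-y\cdot\zeta|)^{-A}.\tag{4.5}$$

First take $f=f_y$ and
$$U(z):=\frac c{1+N(\cosh t_2-y\cdot z)}.$$
At $z=z(\zeta,t_2)$, the denominator has real part at least $1$ and modulus $O(1+N|1-y\cdot\zeta|)$. So $\operatorname{Re}U$ is an admissible majorant if $c$ is large. On $S^q$, however, $U=O(1/N)$. Theorem 4.2 therefore applies with $N^{\kappa+1}=c_1n$, and gives $\|f-G\|_s\ge cN^{-q/s}$. Dividing by $\|f\|_{W^r_p}\le cN^{r-q/p}$, we obtain in case (a)
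$$\mathcal E_n\ge cn^{-(r-q\delta)/(\kappa+1)}.$$

Next take $f=\sum_{i=1}^K\pm f_{x_i}$, where $N^{\kappa+1}\le K\le2N^q$, and the points and signs are independent and uniformly distributed. Then $\|f\|_1\le cKN^{-q}$, and the expectation of $\|f\|_2^2$ is $\sim KN^{-q}$. At a fixed point, the summands of $f$ are bounded and have variance $O(N^{-q})$. By (4.5), those of $\mathcal A_{t_2}f$ are bounded and have variance $O(N^{-\kappa-1})$. Bernstein's inequality, on nets of $N^c$ points, shows that
$$\|f\|_\infty\le c\log N,\qquad\|\mathcal A_{t_2}f\|_\infty^2\le cKN^{-\kappa-1}\log^2N,$$
except with probability $O(N^{-4q})$. Since always $\|f\|_2\le cK$, some outcome satisfies these bounds and also $\|f\|_2^2\ge cKN^{-q}$.

Take for $U$ the constant $\|\mathcal A_{t_2}f\|_\infty^2$. Then Theorem 4.2 applies with $N^q=c_1n\log^2n$.

For $p\le2$, choose $K=\lceil N^{\kappa+1}\rceil$ and put $s':=\min(s,2)$. Then
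$$\|f-G\|_s\ge\|f-G\|_{s'}\ge cN^{-\kappa/s'}/\log N,\qquad\|f\|_{W^r_p}\le cN^{r-\kappa/p}\log N.$$
For $p>2$, choose $K=\lceil N^q\rceil$. Then $\|f-G\|_2\ge c$ and $\|f\|_{W^r_p}\le cN^r\log N$. In either case,
$$\mathcal E_n\ge cn^{-(r-\kappa\delta)/q}(\log n)^{-c_1}.\qquad□$$

## 5 Examples

**Example 5.1.** Take $q=2$ and $a=1/2$, so that the networks are potentials of point masses on an interior sphere in $\mathbb R^3$. Let $r>1$. Theorem 4.1(a) gives $\mathcal E_n(W^r_1,L^2)=n^{-\gamma+o(1)}$, where
$$\gamma=\begin{cases}2(r-1)/3,&1<r\le13/4,\\ r/2-1/8,&r\ge13/4.\end{cases}$$
Spherical harmonics, or the best prescribed positions, give $(r-1)/2$. Adaptive wavelets give $r/2$. For $r=2$, accuracy $h$ thus requires $h^{-2+o(1)}$ masses at prescribed positions and $h^{-3/2+o(1)}$ masses at fitted positions. The exponents do not depend on the depth. □

**Example 5.2.** Take $q\ge3$ and $r\ge4q$. For $1\le p\le2$, Theorem 4.1(b) gives
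$$\mathcal E_n(W^r_p,L^\infty)=n^{-\frac rq+\frac{q-1}{2q}\left(\frac1p-\frac12\right)+o(1)}.$$
Spherical harmonics with $n$ coefficients give $n^{-r/q+1/p}$. In particular, on $W^r_2$ the uniform error of fitted networks has the same exponent as the mean square error. □

We have not settled the cases $q=2$, $s\ne2$, or $s>2$ with $r<4q$. The first restriction comes from the factor $\max(1,1/\kappa)$ in (3.5), which exceeds $1$ only on $S^2$.
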